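\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cal}}
\newcommand{\ml}{\mu_{lower}}
\newcommand{\mup}{\mu_{upper}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Client Drift and Local Stepsize Range for\\
Calibrated Federated Adaptive Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated adaptive gradient methods (AGMs) combine local SGD with an Adam-type
server. Let $\tau$ be the total local stepsize times the smoothness constant,
and let $\kappa$ be the ratio of the largest to the smallest adaptive stepsize.
The nonconvex theorem of Tong, Liang and Bi requires $\tau=O(\kappa^{-1/2})$.
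Its proof and later analyses charge $\kappa\tau^2\sigma_g^2$ for gradient
dissimilarity $\sigma_g^2$. For the unchanged algorithms, we extend the range to
$\tau=O(\kappa^{-1/4})$ and lower the persistent error due to dissimilarity to
$(\tau^2+\kappa\tau^4)\sigma_g^2$. In the whole original range, this error is
therefore independent of the calibration. Both improvements are sharp in the
worst case for three or more local steps. Beyond the new range, FedAdam and
FedAMSGrad can fail for every base learning rate, even with identical clients
and exact gradients. The upper bound rests on the fact that, up to second order
in $\tau$, local gradient steps follow the gradient of an average of Moreau
envelopes.
\end{abstract}

\section{Introduction}
Federated learning fits one model to data held by $N$ clients by solving
\begin{equation}
\min_{x\in\R^d} f(x)=\sum_{i=1}^N p_if_i(x),
\end{equation}
where $f_i$ is the loss of client $i$ and the weights $p_i\ge0$ sum to one. The
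losses may be nonconvex and dissimilar, and only $S$ clients work in each round.

In FedAvg \cite{mcmahan}, each active client takes $K$ SGD steps of size
$\gamma$ and the server averages the results. The local steps bias this average,
an effect known as client drift \cite{scaffold}. Reddi et al.\ \cite{reddi21}
pass the average to an adaptive server optimizer. Tong, Liang and Bi \cite{tong}
analyze such methods with both momenta and with a calibration that keeps the
adaptive stepsizes in $[\ml,\mup]$. For $L$-smooth losses with local variance
$\sigma^2$ and dissimilarity $\sigma_g^2$, write
\[
\tau=LK\gamma,\qquad \kappa=\mup/\ml,\qquad V=\sigma_g^2+\sigma^2/K .
\]

The main theorem of \cite{tong} requires
$K\gamma<\min\{1/(8L),(10\kappa)^{-1/2}\}$. Its proof has a drift term of order
$\kappa\tau^2V$, which becomes the stated $K\sigma_g^2/T$ after the choice
$\gamma=\Theta((\kappa KT)^{-1/2})$, with $L$ treated as a constant. The same
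drift term appears in \cite{reddi21} and in the FedAMS analysis of Wang, Lin and
Chen \cite{fedams}, the closest later work. FedAMS obtains linear speedup, but
for fixed $\beta_2$ it restricts $K\gamma$ to the order of $1/\mup$. Recent
results on FedAvg \cite{abc,patel} and on federated AdaGrad \cite{adafed}
concern scalar stepsizes. We know of no nonconvex bound for a coordinatewise
adaptive server that avoids the product $\kappa\tau^2$.

This product arises because drift is treated as an arbitrary gradient error,
whose square a preconditioner can amplify by $\kappa$. We show that the leading
part of the drift is itself a gradient. It changes the objective slightly, and
the server then minimizes the changed objective.

Surrogate objectives for local methods have been studied before. Charles and
Kone\v{c}n\'y \cite{ck} give an exact one for quadratics, and Charles and Rush
\cite{cr} show that an exact one need not exist in general. Taylor expansions
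give approximate surrogates when higher derivatives are controlled
\cite{reptile,dandi}. Moreau envelopes describe clients that solve a proximal
subproblem \cite{pfedme}. Our surrogate describes plain local SGD and needs only
Lipschitz gradients.

We prove the following.
\begin{enumerate}
\item For $\tau=O(\kappa^{-1/4})$, Federated AGMs converge with linear speedup to
a squared gradient norm of order
$(\tau^2+\kappa\tau^4)\sigma_g^2+\kappa\tau^2\sigma^2/K$. With smooth sample
losses this becomes $(\tau^2+\kappa\tau^4)V$.
\item For $K\ge3$, the range and all three terms of the first expression are
optimal. The lower bounds hold at every iterate, for every base learning rate,
first-order momentum and cohort size.
\item For the three calibrations of \cite{tong}, the admissible $K\gamma$ grows
from $\epsilon^{1/3}$, $\epsilon^{p/(2+2p)}$ and $\beta^{-1/3}$ to
$\epsilon^{1/5}$, $\epsilon^{p/(4+2p)}$ and $\beta^{-1/5}$. These exponents are
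sharp.
\end{enumerate}
These results determine the lasting cost of a given local stepsize. The sampling
term in our bound has the same order as in \cite{fedams}, and we claim no
improvement for it.

\medskip\noindent\textbf{Notations.}
Operations on vectors are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and
$\|x\|_A^2=\ip{x}{Ax}$. Expectation given the rounds before $t$ is $\E_t$. From
now on, $\lesssim$ and $O(\cdot)$ hide only absolute constants.

\section{Methods}
\subsection{Federated AGMs Revisited.}
We study Algorithm 1 of \cite{tong} with a constant inner stepsize $\gamma$, as
in its proof there. Fix $\eta>0$ and $\beta_1,\beta_2\in[0,1)$, and set
$m_{-1}=v_{-1}=0$. In round $t$, the server draws $S$ clients independently with
probabilities $p_i$. Each draw runs $K$ SGD steps from $x_t$. The virtual
direction $\Delta_t$ is $x_t$ minus the average of the final local iterates. The
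server computes
\begin{align*}
m_t&=\beta_1m_{t-1}+(1-\beta_1)\Delta_t,\qquad
\hat v_t=\beta_2v_{t-1}+(1-\beta_2)\Delta_t^2,\\
v_t&=\hat v_t\ \ \text{(FedAdam)}\qquad\text{or}\qquad
v_t=\max\{\hat v_t,v_{t-1}\}\ \ \text{(FedAMSGrad)},\\
x_{t+1}&=x_t-\eta\,m_t/\cl(v_t).
\end{align*}
We write $g_t=\Delta_t/(K\gamma)$ for the normalized virtual direction.

\subsection{Calibration Schemes.}
The $\epsilon$-, $p$- and $s$-calibrations in \cite{tong} take $\cl(v)$ to be,
respectively,
\[
\sqrt v+\epsilon,\qquad (v+\epsilon)^p\quad(0<p\le\tfrac12),\qquad
\tfrac1\beta\log(1+e^{\beta\sqrt v}).
\]
Each is positive, continuous and increasing, and satisfies
\begin{equation}\label{eq:scale}
\cl(\lambda v)\ge\sqrt\lambda\,\cl(v)\qquad(0\le\lambda\le1).
\end{equation}
For the last scheme, this follows from $1+e^{rs}\ge(1+e^s)^r$ for $r\in[0,1]$.

\subsection{A Surrogate Objective.}
Suppose $\tau\le1/2$. Set $M_{i,0}=f_i$ and
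\begin{equation}\label{eq:F0}
M_{i,k}(x)=\min_y\Big\{f_i(y)+\frac{\|y-x\|^2}{2k\gamma}\Big\},\qquad
F_0=\sum_{i=1}^N\frac{p_i}K\sum_{k=0}^{K-1}M_{i,k}.
\end{equation}
The minimizer in $M_{i,k}(x)$ agrees with the $k$-th noiseless local iterate to
first order in $\tau$. Hence the virtual direction is closer to $\nabla F_0$
than the usual estimate places it to $\nabla f$. The surrogate is used only in
the analysis.

\section{Theoretical Analysis}
\begin{assumption}\label{as:1}
Each $f_i$ is $L$-smooth, and $f(x_0)-\inf f\le D$. Given the past, the noise in
each stochastic gradient of client $i$ has mean zero and second moment at most
$\sigma_i^2$. Given the earlier rounds, the $S$ local runs are independent. We
put $\sigma^2=\sum_ip_i\sigma_i^2$.
\end{assumption}
\begin{assumption}\label{as:2}
For all $x$, $\sum_ip_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.
\end{assumption}
\begin{assumption}\label{as:3}
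Almost surely, $0<\ml\le1/\cl(v_{t,j})\le\mup$ for all $t,j$.
\end{assumption}
Assumption \ref{as:3} is the hypothesis on the calibration in the main theorem
of \cite{tong}. Two further conditions are optional.
\begin{itemize}
\item[(M)] The calibration is nondecreasing, $v_t\ge v_{t-1}$, and all true and
stochastic client gradients have norm at most $G$. This is the setting of
\cite{fedams}. Here we may take $\sigma_i\le G$.
\item[(N)] The noise of client $i$ is a function $\zeta_i(x,z)$ of the query
point and a fresh i.i.d.\ sample $z$. It has mean zero and second moment at most
$\sigma_i^2$ at every $x$, and
$\E\|\zeta_i(x,z)-\zeta_i(y,z)\|^2\le L^2\|x-y\|^2$. The last inequality holds
when the sample losses are $L$-smooth.
\end{itemize}

The key step is the following description of the virtual direction.

\begin{lemma}\label{lem:sur}
Let Assumptions \ref{as:1} and \ref{as:2} hold with $\tau\le1/2$. There is a
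$4L$-smooth function $F$ such that
\begin{align}
F(x_0)-\inf F&\lesssim D+\tau V/L,\label{eq:gap}\\
\|\nabla F(x)-\nabla f(x)\|^2&\lesssim\tau^2(\|\nabla f(x)\|^2+V),
\label{eq:close}\\
\|\E_tg_t-\nabla F(x_t)\|^2&\lesssim
\tau^4(\|\nabla f(x_t)\|^2+V)+\tau^2\sigma^2/K,\label{eq:res}\\
\E_t\|g_t-\E_tg_t\|^2&\le8V/S.\label{eq:var}
\end{align}
One may take $F=F_0$. Under (N), $F$ can be chosen so that the last term of
\eqref{eq:res} is absent. Under (M), both choices satisfy
$\|\nabla F\|\lesssim G$.
\end{lemma}

\begin{theorem}\label{th:up}
There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let
Assumptions \ref{as:1}--\ref{as:3} hold, and suppose
\[
\tau\le c_0\kappa^{-1/4},\qquad \eta\mup\tau\le(1-\beta_1)/16 .
\]
Then FedAdam and FedAMSGrad, with any $\beta_2$, satisfy
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2\lesssim
\frac{LD+\tau V}{\eta\ml\tau T}+\kappa\eta\mup\tau\frac VS+\kappa Z+\mathcal E,
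\end{equation}
where $Z=(1-\beta_1)V/S$ and
\begin{equation}\label{eq:E}
\mathcal E=(\tau^2+\kappa\tau^4)\sigma_g^2+\kappa\tau^2\frac{\sigma^2}K .
\end{equation}
Under (M), one may instead take $Z=dG^2/((1-\beta_1)T)$. Under (N), one may
instead take $\mathcal E=(\tau^2+\kappa\tau^4)V$.
\end{theorem}

To read off a rate, put $\tilde D=D+\tau V/L$ and
$\lambda=\min\{1,\sqrt{L\tilde DS/(VT)}\}$. With $1-\beta_1=\lambda$ and
$\eta\mup\tau=\lambda/16$, the bound is
\[
O\bigg(\kappa\sqrt{\frac{L\tilde DV}{ST}}+\frac{\kappa L\tilde D}T
+\mathcal E\bigg).
\]
Under (M), $\beta_1$ need not be tuned. The choice
$\eta\mup\tau=\min\{1-\beta_1,\lambda\}/16$ gives the same bound with middle
term $\kappa(L\tilde D+dG^2)/((1-\beta_1)T)$. In both cases only $\mathcal E$
remains as $T\to\infty$.

For $\tau\le\kappa^{-1/2}$, dissimilarity contributes at most
$2\tau^2\sigma_g^2$ to $\mathcal E$, which saves a factor of order $\kappa$ over
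earlier bounds. With exact local gradients, for example, a target gradient norm
$\rho\le\sigma_g/\sqrt\kappa$ now allows a local stepsize larger by a factor of
order $\sqrt\kappa$. The surrogate adds the vanishing term $V/(\eta\ml T)$. For
$\tau\le c_0\kappa^{-1/2}$, our proof also gives \eqref{eq:main} without that
term and with the earlier drift $\kappa\tau^2V$, so the smaller bound can be
used.

The next theorem shows that neither the range nor \eqref{eq:E} can be improved.

\begin{theorem}\label{th:low}
There is an absolute constant $c_1>0$ with the following property. Let $K\ge3$,
$0<\tau\le1/2$ and $\beta_2\in[0,1)$. Let $\cl$ be positive, continuous and
nondecreasing on $[0,\infty)$. Take $\rho>0$ with $\rho^2\le c_1LD$, and put
\[
\kappa_\rho=\cl\big((1-\beta_2)K^2\gamma^2\rho^2\big)/\cl(0).
\]
Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] $\rho^2\le c_1\big[(\tau^2+\kappa_\rho\tau^4)\sigma_g^2
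+\kappa_\rho\tau^2\sigma^2/K\big]$;
\item[(b)] $\kappa_\rho\tau^4\ge1/c_1$.
\end{enumerate}
Then there is a finite-dimensional problem satisfying Assumptions \ref{as:1} and
\ref{as:2}, with bounded $\nabla f_i$, on which FedAdam and FedAMSGrad satisfy
\[
\|\nabla f(x_t)\|\ge\rho/2\quad\text{and}\quad
v_{t,j}\le K^2\gamma^2\rho^2\qquad\text{for all }t,j
\]
almost surely, for every $S$, $\eta$ and $\beta_1$. In case (b), the clients are
identical, and their gradients are exact and bounded by $2\rho$.
\end{theorem}

To compare the theorems, fix $\kappa>1$ and one of the three schemes. For any
$\rho$, choose $\epsilon$ or $\beta$ so that
$\cl(K^2\gamma^2\rho^2)/\cl(0)=\kappa$. The problem in Theorem \ref{th:low} then
satisfies Assumption \ref{as:3} with ratio $\kappa$, and
$\kappa_\rho\ge\sqrt{1-\beta_2}\,\kappa$ by \eqref{eq:scale}. Thus (a) applies
with
\[
\rho^2=c_1\sqrt{1-\beta_2}\,\min\{LD,\mathcal E\},
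\]
where $\mathcal E$ is as in \eqref{eq:E}. The cap $LD$ is necessary because
$\|\nabla f(x_0)\|^2\le2LD$. For fixed $\beta_2$, the persistent error is
therefore determined up to constants, and (b) shows that $\kappa^{-1/4}$ is the
true threshold. If the calibration is held constant above
$(1-\beta_2)K^2\gamma^2\rho^2$, the factor $\sqrt{1-\beta_2}$ disappears. Unlike
the classical failure of Adam \cite{reddi18}, the failure in (b) is not repaired
by AMSGrad's maximum.

\begin{table}[h]
\centering
\caption{Stepsize ratios and admissible local stepsizes.}\label{tab}
\begin{tabular}{l|ccc}
\toprule
&$\epsilon$-calibration&$p$-calibration&$s$-calibration\\
\midrule
Bound on $\kappa$&$1+\frac{\tau G}{L\epsilon}$
&$1+\big(\frac{\tau^2G^2}{L^2\epsilon}\big)^p$
&$1+\frac{\beta\tau G}{L\log2}$\\[4pt]
Order of $K\gamma$ in \cite{tong}&$\epsilon^{1/3}$&$\epsilon^{p/(2+2p)}$
&$\beta^{-1/3}$\\[4pt]
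Sharp threshold $\tau_*$&$\big(\frac{L\epsilon}G\big)^{1/5}$
&$\big(\frac{L^2\epsilon}{G^2}\big)^{p/(4+2p)}$
&$\big(\frac L{\beta G}\big)^{1/5}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[$\epsilon$-, $p$- and $s$-Federated AGMs]\label{cor}
Consider problems satisfying Assumptions \ref{as:1} and \ref{as:2} whose
stochastic gradients have norm at most $G$. Take $\tau_*$ from Table \ref{tab}.
There are an absolute constant $c>0$ and a constant $C$ depending only on
$\beta_2$ such that:
\begin{enumerate}
\item If $\tau\le c\min\{1,\tau_*\}$ and $\eta\tau\le(1-\beta_1)\cl(0)/16$, then
\eqref{eq:main} holds with $\mup=1/\cl(0)$ and $\ml=1/\cl(K^2\gamma^2G^2)$.
\item If $K\ge3$ and $C\tau_*\le\tau\le1/2$, then some such problem with
$\sigma=\sigma_g=0$ and $D=O(G^2/L)$ has $\|\nabla f(x_t)\|\ge G/4$ for all $t$,
$\eta$ and $\beta_1$.
\end{enumerate}
\end{corollary}

\section{Conclusion}
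Calibration amplifies only the part of client drift that is not a gradient. For
dissimilar clients, that part is of second order in the local stepsize. This
gives the sharp range $\tau=O(\kappa^{-1/4})$ and the sharp persistent error
\eqref{eq:E}. Our lower bounds leave $K=2$ open and let the dimension depend on
the parameters. The example for $\kappa\tau^2\sigma^2/K$ uses noise whose law
depends on the history of the local run, as Assumption \ref{as:1} allows. Under
(N), the range and the $\sigma_g^2$ terms remain sharp, but we do not prove a
lower bound for the $\sigma^2$ terms.

\appendix
\section{Theoretical Analysis Details}
\subsection{Prepared Lemmas}
Let $P_{i,k}(x)$ be the minimizer in \eqref{eq:F0}, with $P_{i,0}(x)=x$. We
first record standard facts about Moreau envelopes.

\begin{lemma}\label{lem:mor}
For $\tau\le1/2$ and $k<K$, the function $M_{i,k}$ is $2L$-smooth, and
\[
P_{i,k}(x)=x-k\gamma\nabla f_i(P_{i,k}(x)),\qquad
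\nabla M_{i,k}=\nabla f_i\circ P_{i,k},\qquad
f_i-k\gamma\|\nabla f_i\|^2\le M_{i,k}\le f_i .
\]
\end{lemma}
\begin{proof}
Let $k\ge1$. Since $k\gamma L\le1/2$, the subproblem is strongly convex. Its
optimality condition and the envelope theorem give the two identities. The first
identity shows that $P_{i,k}$ is $2$-Lipschitz, which gives smoothness. Taking
$y=x$ gives the upper bound. At $y=x+h$, the objective is at least
$f_i(x)+\ip{\nabla f_i(x)}h+\|h\|^2/(4k\gamma)$. Minimizing over $h$ gives the
lower bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sur}]
Condition on the earlier rounds and write $x=x_t$. A local run of client $i$ is
$y_0=x$, $y_{k+1}=y_k-\gamma(\nabla f_i(y_k)+\zeta_k)$. Its expected normalized
displacement is $K^{-1}\sum_{k<K}\E\nabla f_i(y_k)$. Put
$B_i=\|\nabla f_i(x)\|+\sigma_i/\sqrt K$, so that
\begin{equation}\label{eq:B}
\Big(\sum_ip_iB_i\Big)^2\le2(\|\nabla f(x)\|^2+V).
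\end{equation}
The $\zeta_k$ are orthogonal in $L^2$. Hence
$r=\max_{k\le K}\|y_k-x\|_{L^2}$ satisfies $r\le K\gamma B_i+\tau r$. The same
argument applies to the fixed-point equation for $P_{i,k}$. Therefore
\begin{equation}\label{eq:move}
\|y_k-x\|_{L^2}\le2K\gamma B_i,\qquad \|P_{i,k}(x)-x\|\le2K\gamma B_i .
\end{equation}

\emph{Variance.} Let $\bar y_k$ be gradient descent on $f$ from $x$ with
stepsize $\gamma$, and include the random client $I$ in the $L^2$ norm. Then
\[
y_k-\bar y_k=-\gamma\sum_{j<k}\big[\nabla f_I(y_j)-\nabla f_I(\bar y_j)
+\nabla f_I(\bar y_j)-\nabla f(\bar y_j)+\zeta_j\big].
\]
The points $\bar y_j$ are deterministic, so
$r'=\max_{k\le K}\|y_k-\bar y_k\|_{L^2}$ satisfies
$r'\le\tau r'+K\gamma(\sigma_g+\sigma/\sqrt K)$. Thus $(x-y_K)/(K\gamma)$ has
variance at most $8V$. Averaging $S$ independent runs proves \eqref{eq:var}.

\emph{The surrogate $F_0$.} By Lemma \ref{lem:mor} and
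$\|\nabla f\|^2\le2L(f-\inf f)$,
\[
f\ge F_0\ge f-\frac\tau{2L}(\|\nabla f\|^2+\sigma_g^2)
\ge\inf f-\frac{\tau\sigma_g^2}{2L}.
\]
This proves \eqref{eq:gap}. By \eqref{eq:move},
$\|\nabla M_{i,k}(x)-\nabla f_i(x)\|\le2\tau B_i$, which with \eqref{eq:B}
proves \eqref{eq:close}. For $P=P_{i,k}(x)$ we have
\begin{equation}\label{eq:key}
y_k-P=-\gamma\sum_{j<k}\big(\nabla f_i(y_j)-\nabla f_i(P)\big)
-\gamma\sum_{j<k}\zeta_j .
\end{equation}
Since $\|y_j-P\|_{L^2}\le4K\gamma B_i$, it follows that
\[
\|\E\nabla f_i(y_k)-\nabla M_{i,k}(x)\|\le L\|y_k-P\|_{L^2}
\le4\tau^2B_i+\tau\sigma_i/\sqrt K .
\]
Averaging over $i$ and $k$ proves \eqref{eq:res}. Under (M), $\nabla F_0$ is an
average of client gradients, so its norm is at most $G$.

\emph{The surrogate under (N).} We include the noise in the envelope. With the
samples $z_j$ of the local run, define
$\hat x_{i,k}=x-\gamma\sum_{j<k}\zeta_i(x,z_j)$ and
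\[
\Phi(x)=\sum_{i,k}\frac{p_i}K\E M_{i,k}(\hat x_{i,k}),\qquad
U(x)=\sum_{i,k}\frac{p_i}K\E\nabla M_{i,k}(\hat x_{i,k}).
\]
The point $P=P_{i,k}(\hat x_{i,k})$ again satisfies
$\|P-x\|_{L^2}\le2K\gamma B_i$. Identity \eqref{eq:key} holds with $\zeta_j$
replaced by $\zeta_i(y_j,z_j)-\zeta_i(x,z_j)$. These are martingale differences
with $L^2$ norm at most $2\tau B_i$. Hence
\begin{equation}\label{eq:U}
\|\E_tg_t-U(x)\|\le6\tau^2\sum_ip_iB_i,\qquad
\|U(x)-\nabla f(x)\|\le2\tau\sum_ip_iB_i .
\end{equation}
Also $|\Phi-F_0|\le\tau^2\sigma^2/(KL)$, by smoothness and $\E\hat x_{i,k}=x$.

Moving $x$ by $h$ moves $\hat x_{i,k}$ by $h-\Xi$, where $\E\Xi=0$ and
$\|\Xi\|_{L^2}\le\tau\|h\|/\sqrt K$. Thus $\E\|h-\Xi\|^2\le\frac54\|h\|^2$ and
\[
|\E\ip{\nabla M_{i,k}(\hat x_{i,k})}\Xi|
=|\E\ip{\nabla M_{i,k}(\hat x_{i,k})-\nabla M_{i,k}(x)}\Xi|
\le2\tau^2\sigma_i\|h\|/K .
\]
With $\delta_0=2\tau^2\sigma/K$, smoothness of $M_{i,k}$ gives
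\[
|\Phi(x+h)-\Phi(x)-\ip{U(x)}h|\le\delta_0\|h\|+\tfrac54L\|h\|^2
\le2L\|h\|^2+\delta_0^2/L .
\]
So for every $x$, the function $\Phi$ lies between the quadratics
\[
q_x^\pm(y)=\Phi(x)+\ip{U(x)}{y-x}\pm\big(2L\|y-x\|^2+\delta_0^2/L\big).
\]

We insert a smooth function between these families, as in Ilmanen's lemma (see
\cite{bernard}). Define $F+2L\|\cdot\|^2$ as the convex envelope of
$\inf_xq_x^++2L\|\cdot\|^2$. Each $q_x^-+2L\|\cdot\|^2$ is an affine minorant,
so $q_x^-\le F\le q_x^+$. Each $\psi=q_x^++2L\|\cdot\|^2$ satisfies
\[
\psi(y+h)+\psi(y-h)-2\psi(y)\le8L\|h\|^2 .
\]
This inequality passes to the infimum. It passes to the convex envelope by
translating convex combinations by $\pm h$. Thus $F+2L\|\cdot\|^2$ is convex and
$F-2L\|\cdot\|^2$ is concave, so $F$ is $4L$-smooth.

The bounds $q_x^-\le F\le q_x^+$ now give $|F-\Phi|\le\delta_0^2/L$ and
\[
|\ip{\nabla F(x)-U(x)}h|\le4L\|h\|^2+2\delta_0^2/L\qquad\text{for all }h.
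\]
Optimizing $h$ yields $\|\nabla F-U\|\le6\delta_0$. With \eqref{eq:B},
\eqref{eq:U} and the bound on $\Phi-F_0$, this proves \eqref{eq:gap},
\eqref{eq:close} and the improved \eqref{eq:res}. Under (M),
$\|\nabla F\|\le G+6\delta_0\lesssim G$.
\end{proof}

The server is handled by familiar tools: the moving-average analysis of Guo et
al.\ \cite{guo} and, under (M), the telescoping of monotone stepsizes used in
\cite{tong,fedams}. We need a version that allows a bias.

\begin{lemma}\label{lem:ser}
Let Assumptions \ref{as:1}--\ref{as:3} hold with $\tau\le1/2$. Put
$\theta=1-\beta_1$, $a=\eta K\gamma\ml$ and $b=\kappa a$. Let $F$ be
$L'$-smooth with $F(x_0)-\inf F\le D'$ and $L'b\le\theta/4$. Write
$e_t=\E_tg_t-\nabla F(x_t)$. Then
\[
\frac1T\sum_{t<T}\E\|\nabla F(x_t)\|^2\lesssim
\frac{D'}{aT}+\frac\kappa T\sum_{t<T}\E\|e_t\|^2+\kappa L'b\frac VS+\kappa Z,
\]
with $Z=\theta V/S$. If (M) holds and $\|\nabla F\|\lesssim G$, one may take
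$Z=dG^2/(\theta T)$.
\end{lemma}
\begin{proof}
All second moments below are finite by induction on $t$, and unmarked sums run
over $0\le t<T$. Put $h_t=\nabla F(x_t)$ and
$A_t=\operatorname{diag}(\eta K\gamma/\cl(v_t))$, so that
$aI\preceq A_t\preceq bI$. Split $m_t/(K\gamma)=\bar m_t+n_t$, where
\[
\bar m_t=\beta_1\bar m_{t-1}+\theta(h_t+e_t),\qquad
n_t=\beta_1n_{t-1}+\theta(g_t-\E_tg_t),
\]
and $\bar m_{-1}=n_{-1}=0$. By orthogonality and \eqref{eq:var},
$\E\|n_t\|^2\le8\theta V/S$. The step $w_t=x_t-x_{t+1}=A_t(\bar m_t+n_t)$
satisfies $\|w_t\|^2\le2b\|\bar m_t\|_{A_t}^2+2b^2\|n_t\|^2$. Hence
\begin{equation}\label{eq:step}
\frac{L'}\theta\E\|w_t\|^2\le\frac12\E\|\bar m_t\|_{A_t}^2+16L'b^2\frac VS .
\end{equation}

The lag $r_t=\bar m_t-h_t$ equals
\[
r_t=-\beta_1^{t+1}h_0+\sum_{s=1}^t\beta_1^{t-s+1}(h_{s-1}-h_s)
+\theta\sum_{s=0}^t\beta_1^{t-s}e_s .
\]
Young's convolution inequality and $\|h_0\|^2\le2L'D'$ give
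\[
\sum\|r_t\|^2\le\frac{6L'D'}\theta+\frac{3L'^2}{\theta^2}\sum\|w_t\|^2
+3\sum\|e_t\|^2 .
\]
Sum the inequality $F(x_{t+1})\le F(x_t)-\ip{h_t}{w_t}+\frac{L'}2\|w_t\|^2$, and
use
$2\ip{h_t}{A_t\bar m_t}=\|h_t\|_{A_t}^2+\|\bar m_t\|_{A_t}^2-\|r_t\|_{A_t}^2$.
With $C_t=\E\ip{h_t}{A_tn_t}$, we obtain
\begin{equation}\label{eq:des}
\frac12\sum\E\big(\|h_t\|_{A_t}^2+\|\bar m_t\|_{A_t}^2\big)
\le2D'+\frac{3b}2\sum\E\|e_t\|^2+\frac{7L'}{8\theta}\sum\E\|w_t\|^2+\sum|C_t| .
\end{equation}
In general, $|C_t|\le\frac14\E\|h_t\|_{A_t}^2+8b\theta V/S$. Inserting this and
\eqref{eq:step} into \eqref{eq:des}, and dividing by $aT/4$, proves the first
claim.

Under (M), set $A_{-1}=bI$, $C_{-1}=0$ and $w_{-1}=0$. Then
$A_t\preceq A_{t-1}$ and $\|n_t\|\le2G$. Both $h_t$ and $A_{t-1}$ are known
before round $t$, so
$\E\ip{h_t}{A_{t-1}n_t}=\beta_1\E\ip{h_t}{A_{t-1}n_{t-1}}$. Therefore
\[
|C_t|\le\beta_1|C_{t-1}|+L'b\,\E\big[\|w_{t-1}\|\|n_{t-1}\|\big]
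+O(G^2)\,\E\operatorname{tr}(A_{t-1}-A_t).
\]
Summing, and using $b\|w\|\|n\|\le\|w\|^2/8+2b^2\|n\|^2$, gives
\[
\sum|C_t|\le\frac{L'}{8\theta}\sum\E\|w_t\|^2+16L'b^2T\frac VS
+O\Big(\frac{bdG^2}\theta\Big).
\]
The second claim follows from \eqref{eq:step} and \eqref{eq:des}.
\end{proof}

\subsection{Convergence with Partial Device Participation in the Nonconvex Setting}
\begin{proof}[Proof of Theorem \ref{th:up}]
Apply Lemma \ref{lem:ser} to the function $F$ of Lemma \ref{lem:sur}, with
$L'=4L$. Its hypothesis holds because $L'b=4\eta\mup\tau\le\theta/4$. Let
$\mathcal R$ be the left side of \eqref{eq:main}. By \eqref{eq:gap},
\eqref{eq:close} and \eqref{eq:res},
\[
\mathcal R\lesssim\frac{LD+\tau V}{\eta\ml\tau T}+\kappa\eta\mup\tau\frac VS
+\kappa Z+(\tau^2+\kappa\tau^4)(\mathcal R+V)+\kappa\tau^2\frac{\sigma^2}K .
\]
The last term is absent under (N). Since $\tau^2+\kappa\tau^4\le c_0^2+c_0^4$,
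the multiple of $\mathcal R$ on the right is absorbed for small $c_0$. Finally,
$(\tau^2+\kappa\tau^4)\sigma^2/K\le2\kappa\tau^2\sigma^2/K$, which gives
\eqref{eq:main}.
\end{proof}

For the alternative bound mentioned after the theorem, apply Lemma \ref{lem:ser}
to $f$ itself. Then $D'=D$, and \eqref{eq:close} and \eqref{eq:res} give
$\|e_t\|^2\lesssim\tau^2(\|\nabla f(x_t)\|^2+V)$. The gradient term is absorbed
when $\kappa\tau^2\le c_0^2$ and $c_0$ is small.

\subsection{Lower Bounds}
We first build a loss on which $K$ local steps always produce the same
displacement, while the average slope differs from the normalized displacement
by a relative amount of order $\tau^2$.

\begin{lemma}\label{lem:wash}
Let $K\ge3$, $0<\tau\le1/2$ and $\alpha>0$. Put $\nu=\tau/16$,
$\omega=2\pi/K$, $R=\gamma\alpha/\omega$ and $H(\phi)=R(\phi+\nu\sin\phi)$.
Define $u$ by $u(0)=0$ and
\[
u'(H(\phi))=\frac{\alpha\nu}\omega\big(\sin\phi-\sin(\phi-\omega)\big).
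\]
\begin{enumerate}
\item We have $|u'|\le\alpha\nu$ and $|u''|\le L/2$.
\item We have $u(s)=\delta s+\tilde u(s)$, where $\tilde u$ is periodic,
$|\tilde u|\lesssim\tau^2\alpha^2/L$, and $\delta=\vartheta\tau^2\alpha$ with
$\vartheta=\frac{\sin\omega}{512\,\omega}\in[\frac1{1280},\frac1{512}]$.
\item Let $n$ be a unit vector, $\ip qn=\alpha$ and $s_*\in\R$. From any point,
$K$ gradient steps of size $\gamma$ on $\ip qz+u(\ip nz+s_*)$ move by exactly
$-K\gamma q$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\sin\phi-\sin(\phi-\omega)$ and its derivative are bounded by
$\omega$, and $H'\ge R(1-\nu)>0$. Hence $|u'|\le\alpha\nu$ and
$|u''|\le2\pi\nu/(K\gamma(1-\nu))\le L/2$.

The derivative $u'$ has period $2\pi R=K\gamma\alpha$. Its mean is
\[
\frac{\alpha\nu}{2\pi\omega}\int_0^{2\pi}
\big(\sin\phi-\sin(\phi-\omega)\big)(1+\nu\cos\phi)\,d\phi
=\frac{\alpha\nu^2\sin\omega}{2\omega}=\delta .
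\]
For $K\ge3$ we have $\sin\omega/\omega\ge2/5$. Integrating
$|\tilde u'|\le2\alpha\nu$ over one period bounds $\tilde u$.

One gradient step sends $s=\ip nz+s_*=H(\phi)$ to
$s-\gamma\alpha-\gamma u'(s)=H(\phi-\omega)$. After $K$ steps, $s$ has decreased
by $2\pi R=K\gamma\alpha$. The $K$ values of $u'$ therefore sum to zero, which
proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
We construct problems in coordinates $z=(X,Y,W)$, with unit vectors
$e_X,e_Y,e_W$, starting at the origin. There are two clients of equal weight,
which may be identical. All hidden constants are independent of $c_1$, which is
chosen last. Each problem has the form $f_i=\ell+\psi_i$, with these properties:
\begin{itemize}
\item $\ell$ is linear in $(X,Y)$, and $\|\nabla\ell\|\lesssim\rho$.
\item Each $\psi_i$ is $(L/2)$-smooth with bounded gradient, and its $X$- and
$Y$-derivatives are $O(\rho)$.
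\item The oscillation of $\sum_ip_i\psi_i$ is $O(\rho^2/L)$.
\item Any noise is along $e_W$, and $\|g_t\|\le\Gamma$ for a constant $\Gamma$
independent of $S,\eta,\beta_1,t$.
\end{itemize}

\emph{Embedding.} Work in $\R^{1+2J}$. Let $X$ be the first coordinate, and let
$Y$ and $W$ be $J^{-1/2}$ times the sums over two further blocks of $J$
coordinates. This preserves smoothness and the norms of gradients and noise.
Coordinates within a block evolve identically, with second-order momenta at most
$K^2\gamma^2\Gamma^2/J$. Choose $J$ so large that this number is at most
$K^2\gamma^2\rho^2$ and its calibrated value is at most $2\cl(0)$.

\emph{A condition that prevents descent.} Suppose that in every round
\begin{equation}\label{eq:trap}
\ell=\rho'X-hY,\qquad 0\le\rho'\le2\rho,\qquad
h\ge2\rho/\sqrt{\kappa_\rho},\qquad g_t^X=\rho,\qquad g_t^Y\ge h .
\end{equation}
For both algorithms, $v_t^X=(1-\beta_2^{t+1})K^2\gamma^2\rho^2$, so
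$\cl(v_t^X)\ge\kappa_\rho\cl(0)$. Hence
\[
\ell(x_{t+1})-\ell(x_t)\ge\frac{\eta K\gamma(1-\beta_1^{t+1})}{\cl(0)}
\Big(\frac{h^2}2-\frac{2\rho^2}{\kappa_\rho}\Big)\ge0 .
\]
Thus $\ell(x_t)\ge0$ and $v_t^X\le K^2\gamma^2\rho^2$ for all $t$.

\emph{Making the objective bounded below.} Suppose $\ell(x_t)\ge0$ for all $t$.
During a local run, $\ell$ changes by $O(K\gamma\rho^2)=O(\rho^2/L)$. Choose
$Q=O(\rho^2/L)$ larger than this change and than $2\|\nabla\ell\|^2/L$. Let
$\chi$ be the $C^1$ function with $\chi(s)=s$ for $s\ge-Q$ and
$\chi'(s)=\max\{0,2+s/Q\}$ for $s\le-Q$. Replace $\ell$ by $\chi\circ\ell$ in
every client. No gradient along the run changes, and neither does the
dissimilarity. The new losses are $L$-smooth. The initial gap is $O(\rho^2/L)$,
which is at most $D$ for small $c_1$.

It remains to give the problems. In case (a), the largest of the three terms is
at least $\rho^2/(3c_1)$, and we treat each possibility.

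\medskip\emph{Case (b).} With $u$ from Lemma \ref{lem:wash}, let every client
have the loss
\[
\rho X+hY+u\Big(\frac{X-Y}{\sqrt2}\Big),\qquad
h=\frac{\vartheta\tau^2\rho}{4+\vartheta\tau^2},\qquad
\alpha=\frac{\rho-h}{\sqrt2}.
\]
Then $g_t=(\rho,h,0)$ and $\delta/\sqrt2=2h$. The linear part is
$\ell=(\rho+2h)X-hY$, and $\psi_i$ is the periodic part. Since
$h\ge\vartheta\tau^2\rho/5$, condition \eqref{eq:trap} holds when
$\kappa_\rho\tau^4\ge100/\vartheta^2$. Along the run,
$\partial_Xf\ge\rho-\alpha\nu\ge\rho/2$. After truncation, the gradient norm is
everywhere at most $\rho+3h+2\alpha\nu\le2\rho$.

\medskip\emph{Case (a), largest term $\kappa_\rho\tau^4\sigma_g^2$.} Here
$\kappa_\rho\tau^2\ge1$. Put $h=2\rho/\sqrt{\kappa_\rho}$ and
$\alpha=2\sqrt2h/(\vartheta\tau^2)$, and use exact gradients of
\[
f_\pm=\rho X+hY\pm(h+\sqrt2\alpha)W+u\Big(\frac{-Y\pm W}{\sqrt2}\Big).
\]
By Lemma \ref{lem:wash}, $g_t^X=\rho$ and $g_t^Y=h$ whichever clients are drawn.
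Again $\delta/\sqrt2=2h$, so \eqref{eq:trap} holds with $\ell=\rho X-hY$. The
linear terms in $W$ cancel in the average. The remaining properties of
$\psi_\pm$ follow from
$\tau\alpha\lesssim\rho/(\tau\sqrt{\kappa_\rho})\le\rho$. Moreover,
\[
\|\nabla f_\pm-\nabla f\|\lesssim\alpha
\lesssim\frac\rho{\tau^2\sqrt{\kappa_\rho}}\lesssim\sqrt{c_1}\,\sigma_g,
\]
so Assumption \ref{as:2} holds for small $c_1$. Along the run,
$\partial_Xf=\rho$.

\medskip\emph{Case (a), largest term $\tau^2\sigma_g^2$.} Put
$\alpha=4\rho/\nu$ and $s_*=R(\omega+\pi/2)$, and use exact gradients of
\[
f_+=\sqrt2\alpha W+u\Big(\frac{X+W}{\sqrt2}\Big),\qquad
f_-=-\sqrt2\alpha W+u\Big(\frac{Y-W}{\sqrt2}+s_*\Big).
\]
These have the required form with $\ell=\delta(X+Y)/(2\sqrt2)$. Also
$\|\nabla f_\pm-\nabla f\|\lesssim\rho/\tau\lesssim\sqrt{c_1}\,\sigma_g$. Every
local run has its total displacement along $e_W$. So $X=Y=0$, $\ell=0$ and
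$v_t^X=0$ at all server iterates.

With $s=W/\sqrt2$, the $(X,Y)$-part of $\nabla f$ at such a point is
$(u'(s),u'(s_*-s))/(2\sqrt2)$. We have
\[
u'(H(\phi))=\Lambda\cos(\phi-\omega/2),\qquad
\Lambda=\alpha\nu\frac{\sin(\omega/2)}{\omega/2}\ge\tfrac45\alpha\nu,
\]
and $|\phi-H(\phi)/R|\le\nu$. Thus $(u'(s),u'(s_*-s))/\Lambda$ is within
$\sqrt2\nu$ of the unit vector $(\cos(s/R-\omega/2),\sin(s/R-\omega/2))$. Hence
$\|\nabla f(x_t)\|\ge\alpha\nu/4=\rho$.

\medskip\emph{Case (a), largest term $\kappa_\rho\tau^2\sigma^2/K$.} Put
$h=2\rho/\sqrt{\kappa_\rho}$, $P=192h/L$ and $s=(Y+W)/\sqrt2$. The periodic
function
\[
\Pi(s)=\max\{0,\,1-4\operatorname{dist}(s,P\mathbb Z)/P\}
\]
has mean $1/4$. Let every client have the loss $\rho X-hY+\psi(s)$, where
$\psi'=24h(\Pi-1/4)$. Then $\psi$ is periodic and $(L/2)$-smooth, with
oscillation $O(h^2/L)=O(\rho^2/L)$.

We choose the noise to carry $s$ to a peak of $\Pi$. For a local run starting at
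$s_0$, let $o$ be a point of $P\mathbb Z+P/2$ nearest to $s_0$. Put
$\xi_0=s_0-o$, $k_0=\lfloor K/2\rfloor$ and
\[
\lambda_k=\big(\xi_0^2+(P^2/4-\xi_0^2)\min\{k/k_0,1\}\big)^{1/2}.
\]
Let $\xi_{k+1}=\pm\lambda_{k+1}$ with probabilities
$(1\pm\xi_k/\lambda_{k+1})/2$. This is a bounded martingale, with conditional
variances $\lambda_{k+1}^2-\lambda_k^2\le P^2/(4k_0)$. Take
\[
\zeta_k=-\frac{\sqrt2}\gamma(\xi_{k+1}-\xi_k)\,e_W .
\]
Its conditional variance is $O(Kh^2/\tau^2)=O(c_1\sigma^2)$, as required.

The true gradients move $s$ by at most $19K\gamma h\le P/16$ in total, so
$|s_k-o-\xi_k|\le P/16$. For $k\ge k_0$ we have $o+\xi_k\in P\mathbb Z$, and
hence $\Pi(s_k)\ge3/4$. This covers at least half of the $K$ steps, so the
average of $\Pi(s_k)$ is at least $3/8$. Therefore
\[
g_t^Y\ge-h+\frac{24h}{\sqrt2}\Big(\frac38-\frac14\Big)\ge h,\qquad g_t^X=\rho .
\]
Thus \eqref{eq:trap} holds, and $\partial_Xf=\rho$ along the run.
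\end{proof}

\subsection{The Three Calibration Schemes}
\begin{proof}[Proof of Corollary \ref{cor}]
Bounded stochastic gradients give $v_{t,j}\le K^2\gamma^2G^2=\tau^2G^2/L^2$.
This proves Assumption \ref{as:3} and the first row of Table \ref{tab}. For the
$s$-calibration we use $\sqrt v\le\cl(v)\le\sqrt v+(\log2)/\beta$.

Let $q=5$ for the $\epsilon$- and $s$-calibrations, and $q=4+2p$ for the
$p$-calibration. Then $\kappa\tau^4\lesssim\tau^4+(\tau/\tau_*)^q$, so the first
claim follows from Theorem \ref{th:up}. For the second, take $\rho=G/2$ and
$D=\rho^2/(c_1L)$. In each scheme,
$\kappa_\rho\tau^4\gtrsim\sqrt{1-\beta_2}\,(\tau/\tau_*)^q$. Theorem
\ref{th:low}(b) applies once $C$ is large enough.
\end{proof}

\end{document}
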